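# Counterfactual Relevance Is Decidable for Rule-Based Models with Finitely Many Species, but Its Sign Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual resimulation assesses whether an event in a simulated trace depended on an earlier one. We ask the corresponding question about the model: is there any trace, in a population of any size, where blocking an application of rule $a$ changes an application of rule $p$? We consider Kappa models that conserve agents and have finitely many species, listed in the input. It is undecidable whether the block can remove a $p$-event, and undecidable whether it can add one, even if no complex is larger than a dimer. Yet it is decidable whether the block can do one or the other. This last problem is EXPSPACE-complete for every fixed bound on complex size. It is solvable in polynomial time if, in addition, rules have bounded size and all initial species are available in arbitrary amounts. Undecidability arises because the factual and counterfactual mixtures jointly hold a list that neither holds alone. Decidability arises because, when the two mixtures are indistinguishable, symmetry lets us cut such lists apart.

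## 1 Introduction

Laurent, Yang and Fontana [2018] give counterfactuals a meaning in rule-based models by attaching a Poisson clock to every potential rule application. Running a model twice on the same clocks, with some event blocked in the second run, reveals which later events depended on it. They leave open how to select the experiments worth running. A first step would be to discard every pair of rules $(a,p)$ for which no experiment can show a dependency. We ask whether these pairs can be computed.

For unrestricted Kappa they cannot, since one cannot even decide whether a rule ever fires. Undecidability results of that kind store data in complexes of unbounded size [Cardelli and Zavattaro, 2008; Delzanno *et al.*, 2009]. A model with finitely many species is a Petri net. Quantitative questions about it can still be undecidable [Soloveichik *et al.*, 2008], but whether $p$ can fire, with or without knocking out $a$, is a decidable coverability problem. One might expect the same of counterfactual possibility.

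Existing analyses do not settle this. Influence between rules [Danos *et al.*, 2007] concerns direct overlaps of patterns, and its extension by Cristescu *et al.* [2019] compares two given mechanisms. Complexity results for counterfactuals [Eiter and Lukasiewicz, 2002; Dörfler *et al.*, 2024] treat finitely many variables, whereas the causal model underlying resimulation has infinitely many [Peters and Halpern, 2021]. The closest decidability result we know concerns noninterference [Goguen and Meseguer, 1982] in unbounded Petri nets, which Best *et al.* [2011] decide by running two copies of a net. That method needs tokens without identity. Here the clocks belong to named agents, and species counts do not describe the pair of runs.

We prove the following for agent-conserving models with an explicit finite list of species.

1. Whether blocking $a$ can *remove* a $p$-event is undecidable, as is whether it can *add* one. Dimers suffice, with two distinguished agents in the initial mixture.

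2. Whether blocking $a$ can have *either* effect is decidable. For each fixed bound on complex size it is EXPSPACE-complete, like ordinary coverability.

3. The latter problem is solvable in polynomial time when complexes and rules have bounded size and every initial species is available in arbitrary amounts.

The contrast resembles that between inclusion and equivalence of simple deterministic languages [Friedman, 1976; Korenjak and Hopcroft, 1966]. Encoding a list in two superimposed relations is familiar from Petri nets with data [Lasota, 2016]. Murawski *et al.* [2015] exploit the permutation groups inside behavioral equivalences for automata with finitely many registers. Our main technical step is to make such groups useful when unboundedly many tuples of names are stored.

## 2 Setting and Motivating Example

### 2.1 Models and Experiments

A *complex* is a connected component of a mixture, and a *species* is an isomorphism class of complexes. We write $m+c$ for the union of mixtures with disjoint agent identifiers.

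An *event template* $e$ is a rule together with identifiers for the agents of its left-hand side. We say that $e$ *names* these agents. If $e$ is realizable in $m$, then $m\cdot e$ is the rewritten mixture. Otherwise we set $m\cdot e=m$. Rules neither create nor delete agents. Our algorithms use two properties of rewriting.

- *Locality.* The realizability and effect of $e$ depend only on the complexes containing the agents it names, and only these complexes change.
- *Anonymity.* Rewriting commutes with renaming identifiers. An agent's type counts as part of its state, so every renaming is allowed.

A *finite-species model* consists of rules with positive rates, a list $\mathcal S$ of species closed under the rules, a mixture $I$, and a set of *abundant* species. All mixtures are made of species in $\mathcal S$. The initial mixtures are those of the form $I+c$, with $c$ any mixture of abundant species. A mixture is *reachable* if it can be reached from one of them. We write $K$ for the largest number of agents in a species, $\rho$ for the largest number in a rule, and $n$ for the size of the whole description.

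A schedule lists the times at which each template's clock rings. A ring produces an event if its template is realizable and the event is not blocked. A *counterfactual experiment* $(\tau,\iota,\tau')$ consists of an intervention $\iota$ and the traces generated by one schedule without it ($\tau$) and with it ($\tau'$).

**Definition 1.** *Let $a\ne p$ be rules. Consider all experiments, from all initial mixtures, in which $\iota$ blocks a single $a$-event. We say that $a$* can cause *$p$ if one of them has a $p$-event in $\tau\setminus\tau'$, and* can avert *$p$ if one of them has a $p$-event in $\tau'\setminus\tau$. It is* relevant *to $p$ if either holds.*

Only the order of finitely many rings matters, so we treat schedules as words of templates. Every such word has positive probability, and the definition does not depend on rates. Allowing several $a$-events to be blocked changes nothing either. Deleting the blocked rings one at a time, we find a single deletion that removes, or adds, the $p$-event in question.

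### 2.2 Why Counting Species Is Not Enough

Suppose agents $A$ and $B$ have one binding site each. Block the binding of $A_1$ to $B_1$, then ring the clocks for binding $B_1A_2$, $A_2B_2$, $B_2A_3$, and so on. Each ring succeeds in exactly one trace. Drawing factual bonds as solid lines and counterfactual bonds as dots gives

$$A_1 \;\text{—}\; B_1 \cdots A_2 \;\text{—}\; B_2 \cdots A_3 \;\text{—}\; B_3 \cdots \tag{1}$$

Each mixture contains only monomers and dimers, but their superposition is a polymer of arbitrary length.

This cannot happen when $K=1$. Each identifier then carries a pair of species, an experiment is a run of a Petri net on such pairs, and all three properties in Definition 1 reduce to coverability.

## 3 The Sign of a Dependency

**Theorem 1.** *For finite-species models, it is undecidable whether $a$ can cause $p$, and whether $a$ can avert $p$. This holds with $K=2$, $\rho=3$, and $I$ consisting of two unbound agents.*

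We use the chain (1) as a queue. The obstacle is that neither trace can read the other's bonds. We therefore let both traces follow the same arbitrary sequence of insertions and removals, and have each verify half of the conditions that make the order first-in, first-out.

A queue automaton has instructions $(q,\mathrm{put}\ x,q')$ and $(q,\mathrm{get}\ x,q')$. It is undecidable whether it can reach a halting state $q_h$ from $q_0$ and the empty queue [Brand and Zafiropulo, 1983]. We assume that no instruction leaves $q_h$.

The model has two agent types, whose sites we divide into public and private ones.

- The *controller* $X$ has a public state and private tags $\mathit{role}$ and $\mathit{flag}$.
- A *cell* $C$ has public tags $\mathit{in},\mathit{out}\in\{0,1,2,3\}$, a public parity $\mathit{par}$ and a public letter $\mathit{let}$. It has a private tag $\mathit{baton}$ and one private binding site.

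The only abundant species is an unbound cell with no letter and all other tags $0$. The mixture $I$ contains $X(\mathrm{start},\mathit{role}\,0,\mathit{flag}\,1)$ and a letterless cell $c_0=C(\mathit{in}\,2,\mathit{out}\,2,\mathit{par}\,0,\mathit{baton}\,1)$. Table 1 gives the rules.

| Rule | Tests and actions |
|---|---|
| go | $X(\mathrm{start}\to q_0)$ |
| begin put | $X(q\to\delta)$, $C(\mathit{in}\,2,\ \mathit{par}\,i)$, $C(\mathit{in}\,0\to1,\ \mathit{par}\,0\to1-i,\ \mathit{let}\,\bot\to x)$ |
| end put | $X(\delta\to q')$, $C(\mathit{in}\,2\to3)$, $C(\mathit{in}\,1\to2)$ |
| begin get | $X(q\to\delta)$, $C(\mathit{let}\,x,\ \mathit{out}\,0\to1)$ |
| end get | $X(\delta\to q')$, $C(\mathit{out}\,2\to3)$, $C(\mathit{out}\,1\to2)$ |
| stop | $X(q_h\to\mathrm{end})$ |
| $a$ | $X(\mathrm{start},\ \mathit{role}\,0\to1,\ \mathit{flag}\,1\to0)$ |
| link$_i$ | $X(\mathit{role}\,i)$, $C(\mathit{in}\,2,\ \mathit{par}\,i)$, $C(\mathit{in}\,1)$; the two cells are free and become bound |
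| check$_i$ | $X(\mathit{role}\,i)$, $C(\mathit{out}\,2,\ \mathit{par}\,i,\ \mathit{baton}\,1\to0)$, $C(\mathit{out}\,1,\ \mathit{baton}\,0\to1)$; the two cells must be bound to each other |
| pass$_i$ | $X(\mathit{role}\,i)$, $C(\mathit{out}\,2,\ \mathit{par}\,1-i,\ \mathit{baton}\,1\to0)$, $C(\mathit{out}\,1,\ \mathit{baton}\,0\to1)$ |
| accept$_i$ | $X(q_h,\ \mathit{role}\,i,\ \mathit{flag}\,(1-i)\to i)$, $C(\mathit{out}\,2,\ \mathit{baton}\,1)$ |
| $p$ | $X(\mathrm{end},\ \mathit{flag}\,1\to2)$ |
| $\bar p$ | $X(\mathrm{end},\ \mathit{flag}\,0\to2)$ |

Table 1: The rules, for $i\in\{0,1\}$ and each instruction $\delta$ of the appropriate kind. The first six are *public*: they test and modify only public sites. The others modify only private sites.

Theorem 1 follows from the next proposition, proved in Appendix A.

**Proposition 1.** *The following are equivalent: the automaton can halt; $a$ can cause $p$; $a$ can avert $\bar p$.*

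*If they hold, then for every $\varepsilon>0$ there is a positive-probability set of factual traces containing $a$ and $p$ for which "had the $a$-event been blocked, $p$ would not have happened" has probability above $1-\varepsilon$.*

In particular, no computable function of $n$ bounds the size of the smallest experiment showing that $a$ can cause $p$. No method of compressing experiments can guarantee such a bound.

## 4 Deciding Relevance

**Theorem 2.** *Relevance is decidable for finite-species models. For every fixed $K\ge1$ it is EXPSPACE-complete, and a relevant pair has a witnessing experiment with at most $2^{2^{\mathrm{poly}(n)}}$ events.*

### 4.1 Indistinguishable Mixtures

Let $m$ and $m'$ have the same identifiers. We write $m\equiv_k m'$ if, for every mixture $c$ of abundant species and every word of length at most $k$, the same $p$-rings succeed from $m+c$ as from $m'+c$. We write $m\equiv m'$ if this holds for all $k$. For abundant $c$, and $e$ naming agents of $m$, we have

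$$m\equiv_k m'\ \Rightarrow\ m+c\equiv_k m'+c, \qquad m\equiv_{k+1} m'\ \Rightarrow\ m\cdot e\equiv_k m'\cdot e. \tag{2}$$

Rule $a$ is relevant to $p$ exactly when $m\cdot e\not\equiv m$ for some reachable $m$ and some $a$-template $e$.

An equivalence relation on mixtures is *invariant* if it relates only mixtures with the same identifiers and is preserved by renaming both in the same way. Equality, $\equiv_k$ and $\equiv$ are invariant equivalences. The corresponding relation for "cannot cause" is only a preorder, so the argument below does not apply to it.

### 4.2 Exchanging Parts of Complexes

Number the agents of each species and call the numbers *positions*. Equip each complex with an arbitrary *chart*, meaning an isomorphism to its species. For a set $J$ of positions, the *$J$-part* of a complex is its tuple of identifiers at those positions.

A *piece* of a pair $(m,m')$ is a nonempty intersection $C\cap C'$ of the identifier sets of a complex of $m$ and a complex of $m'$. Its *type* is $(s,s',\beta)$, where $s$ and $s'$ are the two species and the partial injection $\beta$ sends each shared identifier's position in $C$ to its position in $C'$. There are at most $|\mathcal S|^2(K+1)^K$ types. Put $L=2K+2$.

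**Lemma 1** (Exchange)**.** *Let $\sim$ be an invariant equivalence, and let $m\sim m'$ have a piece of type $(s,s',\beta)$. Suppose $m$ has at least $L$ complexes of species $s$, and $m'$ at least $L$ of species $s'$. Then $hm\sim m$ for every even permutation $h$ of the $(\operatorname{dom}\beta)$-parts of the $s$-complexes of $m$.*

The proof is in Appendix B. Since $hm'\sim hm\sim m$, the lemma lets us rewire chains like (1) without separating the two mixtures. Among plentiful species, we need only remember the parity of the wiring.

### 4.3 A Counter Machine for Pairs of Mixtures

A *sketch* has a left mixture $m$ and a right mixture $m'$, whose identifier sets may differ. Identifiers occurring on both sides are *joined*. The remaining ones are partitioned into typed *stubs*. A left stub of type $t=(s,s',\beta)$ is the $(\operatorname{dom}\beta)$-part of a left $s$-complex. A right stub of that type is the $(\operatorname{im}\beta)$-part of a right $s'$-complex. Each type has equally many left and right stubs.

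The complexes on each side are linearly ordered. This orders the stubs of each type, since a complex has at most one of them. The sketch also specifies a sign $\epsilon_t$ for each type $t$.

A *matching* is a bijection between left and right stubs of each type. It is *admissible* if its sign on type $t$ is $\epsilon_t$ for every $t$. Given an admissible matching, rename each right stub, through $\beta$, to the identifiers of its partner. The resulting pair is a *completion* of the sketch. All completions have the same left mixture.

A complex is *loose* if it has no joined identifier. Its *shape* consists of its side, its species and the types of its stubs. We store a sketch in two parts.

- The *core* is an explicit list of at most $b$ complexes, including all those that are not loose. The polynomial bound $b$ is given in Appendix C.
- The *pool* holds the other complexes, with one counter per shape. In the order, the pool follows the core and is grouped by shape.

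The control state records the core up to renaming, the signs, the parity of each counter, and whether the block has occurred. The machine starts from $(I,I)$, fully joined, with all signs positive. It has the following moves.

1. **Fetch or store.** Move the first pool complex of some shape to the core, or move a loose core complex to the head of its group.
2. **Join.** Identify a left and a right stub of the same type $t$ in the core. Afterwards, either $\epsilon_t$ must be positive or the core must contain at least two left stubs of type $t$.
3. **Cut.** Choose a left complex without stubs, and turn some of its pieces into pairs of stubs by giving their right copies fresh identifiers. For each type $(s,s',\beta)$ being cut, the core must contain $L$ left $s$-complexes and $L$ right $s'$-complexes.
4. **Supply.** Add the same fresh complex of an abundant species to both sides.
5. **Fire.** Choose a template $e$ naming only joined agents whose complexes, on both sides, have no stubs. Replace $(m,m')$ by $(m\cdot e,m'\cdot e)$.
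6. **Block**, at most once. Choose a realizable $a$-template under the same condition, and replace $(m,m')$ by $(m\cdot e,m')$.

In moves 1–3, signs are updated so that a matching describing the same pair before and after the move keeps its admissibility. Inserting or removing matched stubs of ranks $i$ and $j$ contributes $(-1)^{i+j}$. Moving a stub past $j$ others of its type contributes $(-1)^j$. These factors are determined by the control state.

The machine *accepts* if the block has occurred and some $p$-template naming joined agents is realizable on exactly one side.

**Proposition 2.** *The machine has an accepting run if and only if $a$ is relevant to $p$. If it has one of length $\ell$, there is a witnessing experiment with at most $\ell+1$ rings.*

The machine never tests a counter for zero, so acceptance is a coverability problem. Appendix C proves Proposition 2 and derives Theorem 2. An accepting run need not describe a real experiment. It shows that some experiment has a discrepancy, possibly of the opposite sign.

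### 4.4 When Every Initial Species Is Abundant

If $I$ is empty, we can dispense with counters. A *local configuration* is a triple $(m,m',e)$ in which each mixture has at most $\rho+1$ complexes and $e$ names only identifiers common to both. The two identifier sets may otherwise differ. Algorithm 1 considers configurations up to renaming and with all choices of charts.

**Algorithm 1** Relevance when $I$ is empty

1. Restrict $\mathcal S$ to the species occurring in reachable mixtures.
2. Let $\Theta$ contain the piece types of $(m,m)$ and $(m\cdot e,m)$, for all $m$ with at most $\rho+1$ complexes and all $a$-templates $e$.
3. Until $\Theta$ stabilizes: for each local configuration $(m,m',e)$ whose piece types lie in $\Theta$, add the piece types of $(m\cdot e,m'\cdot e)$.
4. Answer "relevant" exactly when some such configuration has a $p$-template $e$ realizable on just one side.

**Theorem 3.** *For finite-species models with $I$ empty, Algorithm 1 decides relevance. For fixed $K$ and $\rho$, it runs in time polynomial in $n$.*

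The proof is in Appendix D.

## Conclusions and Future Work

For agent-conserving models with finitely many species, one can compute exactly which pairs of rules admit a counterfactual dependency, over all population sizes at once. One cannot in general label these dependencies as causing, averting, or both.

Three questions remain. Our undecidability proof uses a unique controller, and we do not know whether the sign becomes decidable when $I$ is empty. Our bounds are measured against the list of species, which can be much longer than the list of rules, so a version of Algorithm 1 working directly on patterns would be useful. Finally, relevance says only that a dependency has positive probability. Ranking the relevant pairs requires an analysis of rates.

## A Proof of Proposition 1

Public rules test only public sites, no other rule modifies those sites, and no public event is blocked. By induction on rings, both traces have the same public events.

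These events follow a path of the automaton. Let $c_1,c_2,\dots$ be the cells in the order they are put. Let $d_1,d_2,\dots$ be the cells in the order they are got, and set $d_0=c_0$. Cell $c_l$ has parity $l \bmod 2$. Each $d_j$ with $j\ge1$ was put earlier and carries the letter its instruction requests. Hence the path is a legal queue computation if $d_j=c_j$ for all $j$.

**A discrepancy implies halting.** Suppose there is a $p$-event in $\tau\setminus\tau'$ or a $\bar p$-event in $\tau'\setminus\tau$. The blocked event belongs to $\tau$, so $\tau$ has role 1 when *go* fires. Trace $\tau'$ then has role 0, since otherwise the mixtures would coincide from that point on. Roles never change afterwards.

When *stop* fires, the flags must be 1 in $\tau$ and 0 in $\tau'$. Equal flags would give identical $p$- and $\bar p$-events, and the opposite values would give neither discrepancy. So both traces have fired their accept rule.

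Consider the trace with role $i$. There is one baton, and it can never leave a cell with $\mathit{out}=3$. Acceptance therefore requires it to move from $d_j$ to $d_{j+1}$ during the $(j+1)$-st get, for every $j$. If $d_j=c_l$ with $l\equiv i \pmod 2$, this move uses check$_i$, so $d_{j+1}$ is bound to $c_l$. The only possible partner of $c_l$ in this trace is $c_{l+1}$. Thus $d_{j+1}=c_{l+1}$.

The two traces cover both parities. By induction $d_j=c_j$ for all $j$, and the automaton can halt.

**Halting implies both discrepancies.** Take a halting computation and enough cells. Ring $a$, which is blocked in $\tau'$, then *go*, then the public templates of the computation with $d_j=c_j$. Between the two halves of each instruction, ring the appropriate link, check and pass templates of both roles. Finish with accept$_0$, accept$_1$, *stop*, $p$ and $\bar p$. Both traces accept, so $p$ occurs only in $\tau$ and $\bar p$ only in $\tau'$.

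**The probability.** Consider factual traces with this sequence of events, in which *go* follows $a$ within time $\eta$ and successive public events are at least $\Delta$ apart. They form a set of positive probability.

Conditioned on such a trace, a clock remains Poisson during periods when its template is not factually realizable [Laurent *et al.*, 2018, Appendix A]. This applies to $a$ after it fires and to all link, check, pass and accept templates of role 0. With probability tending to 1 as $\eta\to0$ and $\Delta\to\infty$, clock $a$ does not ring again before *go*, and each of the finitely many required role-0 clocks rings in its window. Then $\tau'$ accepts and never fires $p$. □

## B Proof of Lemma 1

We adapt the classical construction of a 3-cycle from two permutations with minimally overlapping supports [Dixon and Mortimer, 1996].

Let $G$ be the set of permutations $g$ of the identifiers such that $gm\sim m$. By invariance and transitivity, $G$ is a group. It contains the automorphisms of $m$. It also contains those of $m'$, because $gm'=m'$ gives $gm\sim gm'=m'\sim m$.

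Let $\Pi=C\cap C'$ be the given piece. At most $K$ complexes of $m'$ meet $C$, so some $s'$-complex $D'$ of $m'$ is disjoint from $C$. At most $2K$ complexes of $m$ meet $C'\cup D'$, so two distinct $s$-complexes $D,E$ of $m$ are disjoint from that set.

Let $f$, $g$ and $f'$ be the position-preserving swaps of $C$ with $D$, of $C$ with $E$, and of $C'$ with $D'$. All three lie in $G$. The supports of $f$ and $f'$ meet exactly in $\Pi$. Hence

$$f=(\Pi\ \ f\Pi)\,\alpha,\qquad f'=(\Pi\ \ f'\Pi)\,\alpha',$$

where $\alpha^2=\alpha'^2=1$ and the supports of $\alpha$ and $\alpha'$ are disjoint from each other and from the three displayed blocks. So $(ff')^2$ is a 3-cycle on the blocks $\Pi,f\Pi,f'\Pi$ and fixes everything else. Likewise, $(gf')^2$ is a 3-cycle on $\Pi,g\Pi,f'\Pi$.

These two cycles generate the alternating group on the four blocks. It contains a 3-cycle on $\Pi,f\Pi,g\Pi$, which are the $(\operatorname{dom}\beta)$-parts of $C,D,E$. Conjugating by permutations of whole $s$-complexes gives every 3-cycle of such parts. These generate all even permutations. □

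## C Proofs of Proposition 2 and Theorem 2

### C.1 Acceptance Implies Relevance

Say that a sketch *respects* an invariant equivalence $\sim$ if it has a completion and all its completions lie in $\sim$. We first show that moves 1–3 preserve this property.

Fetching and storing leave the completions unchanged. Joining selects a subset of them. This subset is nonempty: the order-preserving matching has positive sign, and with at least two stubs both signs are available.

Now consider a cut. Every old admissible matching extends to a new one by pairing the newly cut stubs, so a completion exists. The chosen left complex had no stubs, so its pieces are pieces of every old completion. By the guard on the cut, Lemma 1 applies to each type being cut.

Let $\mu$ be any new admissible matching. Admissibility is a separate condition on each type, so some old admissible matching agrees with $\mu$ on all types not being cut. Let $(m,m'')$ be its completion. Its extension differs from $\mu$ by a product $h$ of even permutations of the left stubs of the cut types. The completion given by $\mu$ is $(m,hm'')$, and $hm''\sim hm\sim m$. This proves preservation.

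The complexes involved in moves 4–6 have no stubs. These moves therefore act on every completion exactly as they act on the sketch.

Take an accepting run. Before the block, the sketch respects equality and its left mixture is reachable. Immediately after the block, every completion is thus $(m_0\cdot e,m_0)$, with $m_0$ reachable and $e$ an $a$-template.

Suppose $k$ fire moves follow, and assume $m_0\cdot e\equiv_{k+1}m_0$. By preservation and (2), the final sketch respects $\equiv_1$. This contradicts acceptance. So a word of length at most $k+1$ distinguishes $m_0\cdot e$ from $m_0$ in some abundant context. Prefixing the rings that lead to $m_0$, and the blocked ring, gives the required experiment.

### C.2 Relevance Implies Acceptance

Take a witnessing experiment, ending at the distinguishing $p$-ring. We simulate it ring by ring, supplying each abundant initial complex just before one of its agents is first named. We maintain that the true pair, restricted to $I$ and the agents supplied so far, is a completion in which every matched pair of stubs is a whole piece.

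A complex is *rare* if its side of the sketch contains fewer than $L$ complexes of its species. At most $N=2|\mathcal S|LK$ identifiers lie in rare complexes. Between rings, at most $|I|+N$ identifiers will be joined.

To simulate a ring, take the at most $2\rho$ complexes containing named agents and join all their stubs according to the true matching. Including supplied agents, this adds at most $2\rho K$ joined identifiers. Then fire, block or accept, as appropriate. Pieces represented by stubs are unaffected, since neither of their complexes changes.

After a fire or block, repeat the following while some joined piece has two non-rare complexes. Join all stubs of its left complex $C$, then cut every piece of $C$ whose right complex is not rare. Each round removes at least one such piece and leaves no new one. The process ends with at most $N$ joined identifiers. Throughout, their number is at most

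$$M=|I|+2N+2\rho K+K.$$

It remains to check that these moves are available.

- A cut involves only non-rare species. Its guard can be met by fetching at most $(K+1)L$ complexes.
- After a true join, the remaining true matching is admissible. If $\epsilon_t$ is negative, at least two left stubs of type $t$ remain, and we fetch their complexes beforehand.
- An even permutation of pool complexes of one shape preserves admissibility. Up to renaming, any desired complex is therefore first or second in its group, and at most two fetches obtain it.

We store loose complexes as soon as they are no longer needed. A join needs at most five of them at a time, and $5\le(K+1)L$. At most $2M$ complexes are not loose. A core of size

$$b=2M+(K+1)L$$

therefore suffices. This proves Proposition 2. □

### C.3 Complexity

We use the following form of Rackoff's theorem [Rackoff, 1978; Rosier and Yen, 1986]. In a vector addition system with $Q$ control states, $d\ge2$ counters and updates in $\{-1,0,1\}$, every reachable control state is reachable by a run of length at most $(2Q)^{2^{O(d\log d)}}$.

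Our machine is such a system, which proves decidability. A shape lists at most $K$ stub types. For fixed $K$, the numbers of types and shapes are therefore polynomial in $n$, and $Q=2^{\mathrm{poly}(n)}$. A shortest accepting run has doubly exponential length, and Proposition 2 gives the bound on experiments. The run can be guessed with binary counters in exponential space. Savitch's theorem gives membership in EXPSPACE.

For hardness, we reduce from deciding whether a Petri net, given in unary, can mark a target place. This problem is EXPSPACE-hard [Lipton, 1976]. Represent tokens by unbound agents tagged with places, and add an abundant "spare" tag. Each transition becomes a retagging rule.

Let $I$ consist of the initial tokens and a switch in state 0. Rule $a$ moves the switch from 0 to 1. Rule $p$ moves it from 1 to 2 in the presence of a target token. If the target can be marked, marking it and then ringing $a$ and $p$ shows relevance. Otherwise $p$ never fires. This model has $K=1$, which completes the proof of Theorem 2. □

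## D Proof of Theorem 3

Since $I$ is empty, a disjoint union of reachable mixtures is reachable. Step 1 can therefore be carried out by starting from the abundant species and repeatedly adding the products of templates applied to at most $\rho$ complexes of species already found. After this step, every mixture extends, by adding complexes, to a reachable one.

We use two properties of $\equiv$.

- *Restriction.* If $m+c\equiv m'+c'$ and $m,m'$ have the same identifiers, then $m\equiv m'$. This follows from locality.
- *Extension.* If $m\equiv m'$, then $m+c\equiv m'+c$ for every $c$. Indeed, by (2) we may add abundant complexes and run a word on them that produces $c$ along with by-products. Restriction removes the by-products.

Call a type *safe* if it is the type of a piece of some pair $y\equiv y'$.

**Lemma 2.** *Assume $I$ is empty. If all pieces of $(m,m')$ have safe types, then $m+c\equiv m'+c'$ for some $c,c'$. The identifier sets of $m$ and $m'$ may differ.*

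*Proof.* Let $(s,s',\beta)$ be safe, as witnessed by $y\equiv y'$. We first show that swapping the $(\operatorname{dom}\beta)$-parts of two $s$-complexes in any mixture $x$ gives a mixture equivalent to $x$.

Add $x$ to both $y$ and $y'$, together with $L$ spare complexes of each of the species $s$ and $s'$. The desired swap, composed with a swap of the same parts of two spare $s$-complexes, is even. Apply Lemma 1 and restrict to the identifiers of $x$. By symmetry, the same conclusion holds for the $(\operatorname{im}\beta)$-parts of $s'$-complexes.

For each piece $\Pi$ of $(m,m')$, take a pair $y_\Pi\equiv y'_\Pi$ on fresh identifiers with a piece $\Pi^*$ of the same type. Let $z$ be $m'$ with the identifiers it shares with $m$ replaced by fresh ones. Start from $m+z+\sum_\Pi y_\Pi$, and do the following for each $\Pi$.

1. Swap $\Pi$ with $\Pi^*$. The identifiers of $\Pi$ now lie in a renamed copy of $y_\Pi$.
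2. Replace that copy by the correspondingly renamed copy of $y'_\Pi$.
3. Swap $\Pi$, now the $(\operatorname{im}\beta)$-part of an $s'$-complex, with its placeholder in $z$.

Every step preserves $\equiv$. At the end, $z$ has become $m'$, which proves the lemma. □

**Suppose $a$ is not relevant to $p$.** Then $m\cdot e\equiv m$ for every reachable $m$ and $a$-template $e$. By restriction this holds for every $m$, so the types in step 2 are safe.

Assume all types in $\Theta$ are safe, and let $(m,m',e)$ be a local configuration whose piece types lie in $\Theta$. Lemma 2 gives $m+c\equiv m'+c'$, and hence $m\cdot e+c\equiv m'\cdot e+c'$. Every piece of $(m\cdot e,m'\cdot e)$ is a piece of this last pair, so step 3 adds only safe types. The equivalence $m+c\equiv m'+c'$ also shows that $e$ is not a $p$-template realizable on just one side. The algorithm answers correctly.

**Suppose $a$ is relevant to $p$.** We show by induction that, along a witnessing experiment, all piece types lie in the final $\Theta$. Just after the block, this holds by step 2.

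After a later ring $e$, consider a piece $C\cap C'$. Each of $C$ and $C'$ is either untouched or results from the at most $\rho$ complexes on its side that contain named agents. The piece thus arises from a local configuration made of complexes of the preceding pair, and step 3 adds its type. At the distinguishing $p$-ring, the complexes containing the named agents form a configuration detected in step 4.

**Running time.** For fixed $K$ and $\rho$, there are $O(n|\mathcal S|^{2\rho+2})$ local configurations up to renaming, and $\Theta$ grows at most $O(|\mathcal S|^2)$ times. The running time is polynomial. □

## References

[Best *et al.*, 2011] E. Best, P. Darondeau, and R. Gorrieri. On the decidability of non interference over unbounded Petri nets. arXiv:1102.5585, 2011.

[Brand and Zafiropulo, 1983] D. Brand and P. Zafiropulo. On communicating finite-state machines. *Journal of the ACM*, 30(2), 1983.

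[Cardelli and Zavattaro, 2008] L. Cardelli and G. Zavattaro. On the computational power of biochemistry. In *Algebraic Biology*, 2008.

[Cristescu *et al.*, 2019] I. Cristescu, W. Fontana, and J. Krivine. Interactions between causal structures in graph rewriting systems. arXiv:1901.00592, 2019.

[Danos *et al.*, 2007] V. Danos, J. Feret, W. Fontana, R. Harmer, and J. Krivine. Rule-based modelling of cellular signalling. In *CONCUR*, 2007.

[Delzanno *et al.*, 2009] G. Delzanno, C. Di Giusto, M. Gabbrielli, C. Laneve, and G. Zavattaro. The κ-lattice: Decidability boundaries for qualitative analysis in biological languages. In *CMSB*, 2009.

[Dixon and Mortimer, 1996] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[Dörfler *et al.*, 2024] J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. From probability to counterfactuals: The increasing complexity of satisfiability in Pearl's causal hierarchy. arXiv:2405.07373, 2024.

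[Eiter and Lukasiewicz, 2002] T. Eiter and T. Lukasiewicz. Complexity results for structure-based causality. *Artificial Intelligence*, 142(1), 2002.

[Friedman, 1976] E. P. Friedman. The inclusion problem for simple languages. *Theoretical Computer Science*, 1(4), 1976.

[Goguen and Meseguer, 1982] J. A. Goguen and J. Meseguer. Security policies and security models. In *IEEE Symposium on Security and Privacy*, 1982.

[Korenjak and Hopcroft, 1966] A. J. Korenjak and J. E. Hopcroft. Simple deterministic languages. In *Symposium on Switching and Automata Theory*, 1966.

[Lasota, 2016] S. Lasota. Decidability border for Petri nets with data: WQO dichotomy conjecture. In *Petri Nets*, 2016.

[Laurent *et al.*, 2018] J. Laurent, J. Yang, and W. Fontana. Counterfactual resimulation for causal analysis of rule-based models. In *IJCAI*, 2018.

[Lipton, 1976] R. J. Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.

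[Murawski *et al.*, 2015] A. S. Murawski, S. J. Ramsay, and N. Tzevelekos. Bisimilarity in fresh-register automata. In *LICS*, 2015. Extended version: arXiv:2005.06411.

[Peters and Halpern, 2021] S. Peters and J. Y. Halpern. Causal modeling with infinitely many variables. arXiv:2112.09171, 2021.

[Rackoff, 1978] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science*, 6(2), 1978.

[Rosier and Yen, 1986] L. E. Rosier and H.-C. Yen. A multiparameter analysis of the boundedness problem for vector addition systems. *Journal of Computer and System Sciences*, 32(1), 1986.

[Soloveichik *et al.*, 2008] D. Soloveichik, M. Cook, E. Winfree, and J. Bruck. Computation with finite stochastic chemical reaction networks. *Natural Computing*, 7(4), 2008.
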